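# Maximal Lifetime Scheduling with K Sensors to One Target: A Proof by One Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Wan, and Jia studied static surveillance systems in which each sensor watches at most one target at a time, each target needs $k$ sensors at all times, and sensed data are relayed to a base station at linear energy cost. They showed that the maximal lifetime equals the value of a linear program and that an optimal schedule can be computed in polynomial time. We give a simpler proof. At a vertex of the program, one system of linear equations gives every sensor a starting time. Each sensor then visits its targets in index order, with time read modulo the lifetime. The system is solvable because its equations are independent, and the schedule is valid because an interval of $k$ periods contains each time of the period exactly $k$ times. No matching theorem, rounding procedure, or dummy node is needed. We also recover the exact decomposition of an arbitrary workload matrix, within the original bounds on sessions and running time.

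**Index Terms**—Lifetime, scheduling, sensor network, linear programming, wrap-around rule.

## 1 Introduction

Battery-powered sensors can keep a set of targets under surveillance for longer if they take turns. Liu, Wan, and Jia [1] asked how long surveillance can last when every target needs $k$ sensors at every moment, no sensor can watch two targets at once, and all data must reach a base station (BS).

A linear program (LP) on the total watching times and total data flows gives an upper bound. The main result of [1] is that this bound is attained. The difficulty is that the LP says how long a sensor should watch a target, but not when. The proof in [1] pads the matrix of watching times with dummy rows and columns, makes $k$ copies of each target, and repeatedly subtracts perfect matchings supplied by König's theorem.

We compute the times directly. A sensor has no conflicts if its tasks are placed end to end on a circle whose length is the lifetime. A target is watched correctly if its tasks are placed end to end on the same circle, since they then go around it exactly $k$ times. Requiring the two placements to agree gives one linear equation per task, and at a vertex of the LP these equations are independent. Lemma 1 and Theorem 2 below contain the whole scheduling argument.

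Section 2 compares this argument with earlier ones. Section 3 states the model and the main theorem, Section 4 gives the proofs, Section 5 works an example, and Section 6 concludes.

## 2 Related Work

The model, the LP, and the rule of filling a sensor's outgoing links one after another are from [1]. The case $k=1$ was treated in [2], and sensors that can watch several targets in [3]. Solving an LP and then decomposing its solution into matchings is also the classical method for preemptive scheduling on unrelated machines [4].

The decomposition step is a form of the Birkhoff–von Neumann theorem [5], which has short proofs that avoid König's theorem; see [6] and [7, Theorem 3.17]. The simplest earlier route to the result of [1] that we know is the cycle argument, used for general degree constraints by Gandhi et al. [8] and Budish et al. [9], and in streamlined form by Jecmen et al. [10]. One adds a slack column or a source node, shows that the fractional entries contain a cycle, and pushes weight around cycles until an integral assignment remains. To obtain a schedule of polynomial size, one then extracts such assignments repeatedly and bounds the number of rounds.

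Our proof shares with that route the observation that a vertex cannot be perturbed in two opposite directions. It drops the auxiliary node, the rounding loop, and the extraction loop with its termination argument. The watching times remain as the LP returned them, and one formula gives all sessions. Only the supplementary algorithm for an arbitrary prescribed matrix (Theorem 4) uses the customary loops, and we claim no simplification of that algorithm.

The ingredients of our proof are classical. Placing tasks end to end modulo a period is McNaughton's wrap-around rule [11], known in statistics as systematic sampling [12]. Equations of the form $u_i-v_j=c_{ij}$ on the support of a basic solution define the simplex multipliers of the transportation problem, and such supports are forests [13].

The closest work concerns similar arrangements of intervals. De Werra and Solot [14], and de Werra, Mahadev, and Solot [15], studied periodic open shops in which every job and every processor works without gaps. Our timetable is an arrangement of that kind, with each target winding $k$ times, and we do not claim its existence on forests as a new idea. Teo and Sethuraman [16] aligned row and column intervals to decompose fractional stable matchings. Huang and Kavitha [17] used dual variables to rearrange such intervals for popular matchings. In those two papers the alignment comes from the preferences. Our contribution is to observe that in the lifetime problem it follows from linear independence alone, and that this can replace the matching argument.

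## 3 System Model and Problem Statement

There are $n$ sensors, $m\ge1$ targets, an integer $k\ge 1$, and a base station $B$ with unlimited energy. The following data are given and do not change over time.

- $T(i)$: the targets that sensor $i$ can watch.
- $E_i\ge0$: the initial energy of sensor $i$.
- $R>0$: the rate at which a watching sensor produces data.
- $e^S>0$ and $e^R\ge0$: the energy needed to sense and to receive a unit of data.
- A set of directed links $(i,l)$, where $i$ is a sensor and $l$ is another sensor or $B$.
- $w_{il}\ge0$: the energy needed to send a unit of data over $(i,l)$. In [1] this is a power of the distance.

A *schedule of lifetime $L$* divides $[0,L)$ into finitely many *sessions*. Throughout a session, each sensor $i$ watches one fixed target in $T(i)$ or none, and each target is watched by exactly $k$ sensors. All data must be delivered to $B$ along links, and no sensor may exceed its initial energy. As in [1], switching and sleeping are free, a sensor may watch and relay simultaneously, and routes may change during a session.

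The following theorem states the main result of [1].

**Theorem 1.** *The maximal lifetime equals the optimum of the LP (1)–(5) below. It is attained by a schedule in which, at each moment, the data travel along a tree rooted at $B$. For rational input data, such a schedule can be computed in polynomial time.*

We use three general facts about convexity [18]. Only the first is needed for Theorem 1.

- **(F1)** A linear function bounded above on a nonempty polyhedron in the nonnegative orthant attains its maximum at a vertex. For rational data, such a vertex can be found in polynomial time.
- **(F2)** A bounded polyhedron is the convex hull of its vertices.
- **(F3)** A nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

## 4 Our Solution

We keep the three steps of [1]: bound the lifetime, schedule the watching, and route the data. The new argument is in Section 4.2.1. Section 4.2.2 recovers the decomposition theorems of [1] and is not needed for Theorem 1.

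### 4.1 Find Maximal Lifetime

Let $x_{ij}$ be the total time for which sensor $i$ watches target $j$, with $x_{ij}=0$ for $j\notin T(i)$, and write $r_i=\sum_jx_{ij}$. Let $f_{il}$ be the total data sent from $i$ to $l$, with $f_{il}=0$ if $(i,l)$ is not a link. The LP maximizes $L$ subject to

$$\sum_i x_{ij}=kL\quad\text{for each target } j, \tag{1}$$

$$r_i\le L\quad\text{for each sensor } i, \tag{2}$$

$$e^SRr_i+\sum_l w_{il}f_{il}+e^R\sum_h f_{hi}\le E_i\quad\text{for each sensor } i, \tag{3}$$

$$Rr_i+\sum_h f_{hi}=\sum_l f_{il}\quad\text{for each sensor } i, \tag{4}$$

$$x_{ij}\ge0,\qquad f_{il}\ge0,\qquad L\ge 0. \tag{5}$$

The totals of any schedule satisfy these constraints, so the optimum bounds the lifetime from above. The zero solution is feasible, and $kmL=\sum_i r_i\le\sum_iE_i/(e^SR)$ for every feasible solution. By (F1), there is an optimal **vertex** $(X,f,L)$, where $X=(x_{ij})$.

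If $L=0$ there is nothing to schedule. From now on $L>0$, and hence $km\le n$.

### 4.2 Decompose Workload Matrix

A *workload matrix* is a nonnegative $n\times m$ matrix $X$ satisfying (1) and (2). Its *support* is $A=\{(i,j):x_{ij}>0\}$. An *assignment matrix* is a 0–1 matrix with exactly $k$ ones in each column and at most one in each row. A session of length $c$ with assignment $P$ contributes $cP$ to the workload; $cP$ is called a schedule matrix in [1].

#### 4.2.1 A Special Case: Rigid Matrices

Call $X$ *rigid* if no nonzero real matrix $Z$ vanishes outside $A$ and has all row and column sums equal to zero. Define the partial row and column sums

$$a_{ij}=\sum_{j'<j}x_{ij'},\qquad b_{ij}=\sum_{i'<i}x_{i'j}.$$

**Timetable Algorithm**

**Input:** a rigid workload matrix $X$ with lifetime $L$.

**Output:** an assignment for every time $\tau\in[0,L)$.

1. Find real numbers $u_1,\dots,u_n,v_1,\dots,v_m$ such that
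$$u_i+a_{ij}=v_j+b_{ij}\qquad\text{for all }(i,j)\in A. \tag{6}$$
2. For $(i,j)\in A$, put $I_{ij}=[\,u_i+a_{ij},\ u_i+a_{ij}+x_{ij})$.
3. Let sensor $i$ watch target $j$ at time $\tau$ exactly when $(i,j)\in A$ and $I_{ij}$ contains a point of $\tau+L\mathbb Z$.

**Lemma 1.** *(a) If $(X,f,L)$ is a vertex of the LP, then $X$ is rigid. (b) If $X$ is rigid, then (6) has a solution.*

**Proof.** (a) Constraints (1)–(4) involve $X$ only through its row and column sums. If a matrix $Z$ as in the definition existed, both points $(X\pm\varepsilon Z,f,L)$ would be feasible for small $\varepsilon>0$. Their midpoint would not be a vertex.

(b) Write (6) as $u_i-v_j=b_{ij}-a_{ij}$. A linear combination of the left sides, with coefficients $z_{ij}$ that vanish outside $A$, equals

$$\sum_i\Big(\sum_j z_{ij}\Big)u_i-\sum_j\Big(\sum_i z_{ij}\Big)v_j .$$

By rigidity, this form is identically zero only when $Z=0$. The left sides are therefore linearly independent, so the system is solvable for any right sides. □

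**Theorem 2.** *For a rigid workload matrix $X$, the Timetable Algorithm gives every sensor at most one target and every target exactly $k$ sensors at each moment. Sensor $i$ watches target $j$ for total time $x_{ij}$.*

**Proof.** For fixed $i$, the intervals $I_{ij}$ partition $[u_i,u_i+r_i)$. Since $r_i\le L$, this interval contains at most one point of $\tau+L\mathbb Z$. So sensor $i$ has at most one target, and no $I_{ij}$ contains two such points.

For fixed $j$, the intervals $I_{ij}$ partition $[v_j,v_j+kL)$, by (6) and (1). This interval contains exactly $k$ points of $\tau+L\mathbb Z$. They lie in $k$ different intervals $I_{ij}$, so target $j$ has exactly $k$ sensors.

Finally, $I_{ij}$ has length $x_{ij}\le L$, so its image modulo $L$ has total length $x_{ij}$. □

Cutting $[0,L)$ at the endpoints of the intervals, taken modulo $L$, gives the sessions. With rational data they are found in polynomial time, since (6) can be solved by Gaussian elimination. This completes the scheduling step of Theorem 1.

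**Remark.** *There need be at most $n$ sessions.* Add a constant to all $u_i$ and $v_j$ so that $u_1=0$. Within a column, every right endpoint is congruent modulo $L$ to a left endpoint. Given the residue of an endpoint, choose an $I_{ij}$ that starts at this residue, with $j$ least. If $a_{ij}>0$, an interval in an earlier column would end at this residue, and so one in that column would start there. Hence $a_{ij}=0$, and the residue is that of $u_i$. All cuts are therefore among $u_1,\dots,u_n$ modulo $L$.

#### 4.2.2 General Cases

Theorems 2 and 5 of [1] concern an arbitrary workload matrix. They bound the number of sessions by $|A|$ when $n=km$, and the running time by $O(|A|n^3)$, with $A$ taken after padding. We obtain both bounds for all $n\ge km$ without padding.

Let $Q(X)$ be the polytope of nonnegative matrices that vanish outside $A$ and have the same row and column sums as $X$.

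**Theorem 3.** *Every workload matrix can be written as $X=c_1P_1+\dots+c_tP_t$, where the $P_s$ are assignment matrices, the $c_s$ are positive with sum $L$, and $t\le|A|$.*

**Proof.** The vertices of $Q(X)$ are rigid, by the perturbation in Lemma 1(a). By (F2) and Theorem 2, $X$ is thus a nonnegative combination of assignment matrices supported in $A$. By (F3), at most $|A|$ of them suffice. Summing one column gives $\sum_sc_s=L$. □

To compute such a decomposition, we use the usual subtraction method.

**Subtraction Algorithm**

**Input:** a workload matrix $X$ with lifetime $L$.

**Output:** the terms $c_1P_1,\dots,c_tP_t$.

Repeat the following while $L>0$.

1. Find a rigid $Y\in Q(X)$, and let $P$ be the assignment at time $0$ in its timetable.
2. Let $c$ be the least of the entries $x_{ij}$ with $P_{ij}=1$ and the numbers $L-r_i$ for which row $i$ of $P$ is zero.
3. Output $cP$, and replace $(X,L)$ by $(X-cP,\,L-c)$.

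**Theorem 4.** *The Subtraction Algorithm finds a decomposition as in Theorem 3 in $O(n|A|^2)$ arithmetic operations. This is $O(|A|n^3)$.*

**Proof.** The matrix $P$ uses only positive entries of $X$. It uses every row with $r_i=L$, because the intervals of that row cover a full period. Hence $c>0$, zero entries stay zero, and rows with $r_i=L$ keep that property. The choice of $c$ preserves nonnegativity, (1), and (2).

Regard $L=\frac1k\sum_ix_{i1}$ as a linear form in $X$. The form $x_{ij}$ or $L-r_i$ that attains the minimum in step 2 has value 1 on the current $P$ and value 0 on every later $P$. The assignments are therefore linearly independent, so there are at most $|A|$ rounds. At the end $L=0$, and thus $X=0$.

For step 1, view the positive entries as weighted edges of a bipartite graph on $n+m\le2n$ nodes. Insert them one at a time into an initially empty forest. When an edge closes a cycle, alternately add and subtract a common amount around the cycle until a weight reaches zero, and delete the edges of weight zero. This costs $O(n)$ per edge and yields a matrix $Y\in Q(X)$ supported on a forest.

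This $Y$ is rigid: the support of a nonzero $Z$ inside a forest has a leaf, whose row or column sum is nonzero. The partial sums cost $O(nm)$, and (6) is solved in $O(n)$ operations by working outward from a root of each tree. Since $m\le|A|\le n^2$, each round costs $O(n|A|)$ and both bounds follow. □

### 4.3 Determine Surveillance Trees

It remains to deliver the data. We use the forwarding rule of [1], after removing circulating flow so that the routes are certain to form trees.

While the links with positive flow contain a directed cycle, subtract the least flow on that cycle from each of its links. This preserves (4), does not increase the left side of (3), and empties a link. When no cycle remains, order the nodes so that all positive flow goes forward, with $B$ last.

**Proof of Theorem 1.** Take the optimal vertex of Section 4.1 and the timetable given by Lemma 1 and Theorem 2. Remove the flow cycles as above. We choose parents for the sensors in order, so that each link $(i,l)$ carries exactly $f_{il}$ units in total.

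When we reach sensor $i$, all its incoming traffic has been fixed. Let $g_i(\tau)$ be the total rate at which it senses and receives data at time $\tau$. This is a nonnegative step function, and by (4),

$$\int_0^Lg_i(\tau)\,d\tau=Rr_i+\sum_hf_{hi}=\sum_lf_{il}.$$

If this number is zero, sensor $i$ never watches and is never a parent, so it sleeps. Otherwise, cut $[0,L)$ into consecutive half-open intervals, one for each $l$ with $f_{il}>0$, on which $g_i$ has integral $f_{il}$. Make each interior cut as early as possible. During the interval for $l$, sensor $i$ takes $l$ as its parent and sends all its data there.

At every moment, each sensor that watches or is a parent has exactly one parent, which comes later in the order. The routes from the watching sensors therefore form a tree rooted at $B$. Each sensor spends the amount on the left side of (3), which is at most $E_i$. So the upper bound $L$ is attained.

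The routing makes at most one cycle cancellation and one cut per link. Each value of $g_i/R$ counts watching sensors, so it is an integer at most $km$. A new cut thus multiplies a common denominator of the existing cut times and the numbers $f_{il}/R$ by at most $km$. For rational input, all numbers have polynomial length and the computation takes polynomial time. □

## 5 A Numeric Example

Take five sensors, two targets, $k=2$, $L=10$, and the rigid workload matrix

$$X=\begin{bmatrix}5&4\\8&0\\7&0\\0&9\\0&7\end{bmatrix}.$$

System (6) reads

$$u_1=v_1,\quad u_2=v_1+5,\quad u_3=v_1+13,$$

$$u_1+5=v_2,\quad u_4=v_2+4,\quad u_5=v_2+13.$$

One solution is $u=(0,5,13,9,18)$ and $v=(0,5)$. Target 1 receives the intervals $[0,5)$, $[5,13)$, $[13,20)$ from sensors 1, 2, 3. Target 2 receives $[5,9)$, $[9,18)$, $[18,25)$ from sensors 1, 4, 5. Reading them modulo 10 gives five sessions.

| Session | $[0,3)$ | $[3,5)$ | $[5,8)$ | $[8,9)$ | $[9,10)$ |
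|---|---|---|---|---|---|
| Sensors on target 1 | 1, 2 | 1, 3 | 2, 3 | 2, 3 | 2, 3 |
| Sensors on target 2 | 4, 5 | 4, 5 | 1, 4 | 1, 5 | 4, 5 |

For the six-sensor example in [1, Section 5.1], system (6) has a solution with $v=(0,\,15.5973,\,0)$. It gives sessions of lengths 15.5973, 1.6327, and 11.4672, with the same three schedule matrices that were obtained there by padding and matching.

## 6 Conclusions

The lifetime LP constrains the workload only through its support, its signs, and its row and column sums. At a vertex, this makes the equations that align the sensors with the targets linearly independent. Solving them and reading time modulo $L$ gives an optimal watching schedule with at most $n$ sessions. Together with the forwarding rule of Liu, Wan, and Jia, this proves their theorem for every $k$ without a matching theorem. The decomposition of arbitrary workload matrices follows by convexity.
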